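\documentclass[10pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{Exact consistency conditions and functional limit theorems\\ for the dependence functions behind Chatterjee's rank correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
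Limbach refined Chatterjee's coefficient to two dependence functions $\phi$ and $\kappa$ and proved that their nearest-neighbor rank estimators are consistent, in the case of $\phi$ at continuity points. We show that this restriction is necessary: at every jump in $(0,1)$, the mean of $\hat\phi$ converges to the midpoint of the jump. We then study the fluctuations of both estimators in every dimension, with no smoothness assumption on the conditional distributions. The centered estimator $\hat\kappa$ satisfies a functional central limit theorem if and only if $\phi$ has no jump in $(0,1)$. The uniform fluctuations of $\hat\phi$ are at most of order $\phi(n^{-1/2})$, and this order is attained, with non-Gaussian limits. If $\phi(t)=O(t)$, then $\hat\phi$ satisfies a functional central limit theorem as well, whereas $\phi(t)=O(t\log(1/t))$ does not suffice. Finally, we determine the thresholds that estimate $\phi(0)$ consistently when the conditional atoms lie on Lipschitz graphs.
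\end{abstract}

\section{Introduction}

The coefficients of Pearson, Kendall and Spearman respond to linear or monotone association. Chatterjee's coefficient $\xi$ \cite{chatterjee,AC} instead describes how close a response $Y$ is to being a function of a predictor $\XX\in\R^d$. Its nearest-neighbor estimator works because the responses at two neighboring predictor values imitate the Markov product $(Y,Y')$, that is, two independent draws from the conditional law of $Y$ given $\XX$; see \cite{fuchs}.

Limbach \cite{limbach} proposed to study the whole distribution of the distance between these two draws. Throughout, $F_Y$ is continuous and the law of $\XX$ has no atoms. Put $V=F_Y(Y)$, $V'=F_Y(Y')$ and $Z=|V-V'|$. The dependence functions are
\[
\phi(t)=\PP(Z\le t),\qquad
\kappa(t)=1-3\int_0^t(1-\phi(s))\,ds=1-3\,\E\min(Z,t),
\]
and $\kappa(1)=\xi(Y,\XX)$. For an i.i.d.\ sample of size $n$, let $R_i$ be the rank of $Y_i$, let $N(i)$ index the Euclidean nearest neighbor of $\XX_i$, and put $\hat Z_i=|R_i-R_{N(i)}|/(n+1)$. The estimators are
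\[
\hat\phi(t)=\frac1n\sum_{i=1}^n\one\{\hat Z_i\le t\},\qquad
\hat\kappa(t)=1-\frac3n\sum_{i=1}^n\min(\hat Z_i,t).
\]
By \cite[Theorems 3.1--3.3]{limbach}, almost surely $\hat\phi(t)\to\phi(t)$ whenever $\PP(Z=t)=0$, $\hat\phi\to\phi$ in $L^1$, and $\hat\kappa\to\kappa$ uniformly. Moreover, $\hat\phi(b_n)\to\phi(0)$ for some unspecified sequence $b_n$ that depends on the law \cite[Proposition 3.5]{limbach}. These results give no rates or limit laws, and they leave open what happens at a jump.

More is known about the scalar coefficient. Its nearest-neighbor estimator is asymptotically normal under independence \cite{DGS,SDH}. Lin and Han \cite{LH} proved asymptotic normality around the mean under general dependence, and limiting variances were computed in \cite{CGP,GHL}. Dette and Han \cite{DH} treat bias and efficiency by means of different estimators. The closest result on processes is due to Kroll \cite{kroll}. For $d=1$, he proves weak convergence of the empirical process of consecutive concomitants, indexed by functions of bounded Hardy--Krause variation. The limit theorems for $\xi$ do not extend directly to $\hat\phi(t)$ and $\hat\kappa(t)$ with $t<1$. These statistics are not linear in the rank differences, and the indicator of a diagonal band has infinite Hardy--Krause variation.

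To state our main result, let $V_i=F_Y(Y_i)$ and $Z_i=|V_i-V_{N(i)}|$. We center at the deterministic functions
\[
\phi_n(t)=\PP(Z_1\le t),\qquad \kappa_n(t)=1-3\,\E\min(Z_1,t).
\]

\begin{theorem}\label{main}
Let $d\ge1$, let $F_Y$ be continuous, and let $\XX$ have no atoms.
\begin{itemize}
\item[(i)] For every $t\in(0,1]$,
\[
\E\hat\phi(t)\longrightarrow \tfrac12\bigl(\phi(t-)+\phi(t)\bigr).
\]
The estimator $\hat\phi$ is consistent at $t\in[0,1]$ if and only if $\PP(Z=t)=0$. It is uniformly consistent if and only if $\phi(0)=0$.
\item[(ii)] There is a constant $C_d$, depending only on $d$, such that for all $n\ge4$
\[
\E\|\hat\phi-\phi_n\|_\infty\le C_d\,\phi(n^{-1/2}),\qquad
\E\|\hat\kappa-\kappa_n\|_\infty\le 3\,\E\|\hat\phi-\phi_n\|_{L^1}\le C_d\,n^{-1/2}.
\]
\item[(iii)] The sequence $\sqrt n(\hat\kappa-\kappa_n)$ is tight in $C[0,1]$ if and only if $\phi$ has no jump in $(0,1)$. In that case its weak limit points are centered Gaussian processes.
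\item[(iv)] If $\phi(t)=O(t)$ as $t\downarrow0$, then $\sqrt n(\hat\phi-\phi_n)$ is asymptotically tight in $\ell^\infty[0,1]$, and its weak limit points are centered Gaussian processes with continuous paths. This fails for a law with $\phi(t)=O(t\log(1/t))$.
\end{itemize}
If $\XX$ has a Lebesgue density, the tight sequences in (iii) and (iv) converge weakly, with the explicit covariance \eqref{cov}.
\end{theorem}

Part (iv) also holds under an alternative condition that allows tail dependence; see Theorem~\ref{thm:phi}. Example~\ref{ex:sharp} shows that the order $\phi(n^{-1/2})$ in (ii) is attained for every power law $\phi(t)\asymp t^\gamma$ with $0<\gamma<1$. As in \cite{LH,kroll}, the centering depends on $n$. Remark~\ref{rem:bias} gives cases in which $\phi_n$ and $\kappa_n$ can be replaced by $\phi$ and $\kappa$.

We also make the threshold $b_n$ explicit. Over all laws whose conditional atoms lie on countably many Lipschitz graphs, $\hat\phi(b_n)$ is consistent for $\phi(0)$ exactly when $b_n\to0$ and $n^{1/d}b_n\to\infty$. In particular, the practical choice $b_n=1/n$ of \cite{limbach} is inconsistent in every dimension.

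Section~\ref{sec:prop} explains why the behavior of $\phi$ at zero controls its regularity everywhere. Theorem~\ref{main} is proved in Sections~\ref{sec:est} and~\ref{sec:ex}. The proofs of three auxiliary lemmas are in the appendix.

\section{The dependence function $\phi$ near zero}\label{sec:prop}

Let $K_\xx$ be the conditional law of $V$ given $\XX=\xx$, let $\mu$ be the law of $(V,V')$, and let $A_t=\{(u,v)\in[0,1]^2:|u-v|\le t\}$. For a probability measure $K$ on $[0,1]$ put $Q_K(\delta)=(K\otimes K)(A_\delta)$. Then $\phi(\delta)=\mu(A_\delta)=\E Q_{K_\XX}(\delta)$.

\subsection{Properties of $\phi$}

We begin with a comparison of a kind that is familiar for differences of i.i.d.\ variables; compare \cite{AY}.

\begin{lem}\label{lem:conc}
Let $K,K'$ be probability measures on $[0,1]$, and let $I$ be an interval of length $\delta\in(0,1]$. Then
\[
(K\otimes K')\{u-v\in I\}\le 2\sqrt{Q_K(\delta)Q_{K'}(\delta)}
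\qquad\text{and}\qquad Q_K(\delta)\ge\delta/2 .
\]
In particular, $\phi(\delta)\ge\delta/2$, and $Z$ has no atoms if $\phi(0)=0$.
\end{lem}

\begin{proof}
Let $I\subset[a,a+\delta]$ and $J_j=[j\delta,(j+1)\delta)$. If $v\in J_j$ and $u-v\in I$, then $u$ lies in $a+J_j$ or in $a+J_{j+1}$. Since $\sum_jK(a+J_j)^2\le Q_K(\delta)$ and $\sum_jK'(J_j)^2\le Q_{K'}(\delta)$, the first bound follows from the Cauchy--Schwarz inequality. For the second, split $[0,1]$ into at most $2/\delta$ intervals of length at most $\delta$ and apply the same inequality. Finally, the first bound gives $\PP(Z=t)\le4\phi(\delta)$ for all $t$ and $\delta$, and we let $\delta\downarrow0$.
\end{proof}

If $K_\xx$ has a Lebesgue density $f_\xx$ for almost every $\xx$, choose it jointly measurable, extend it by zero outside $(0,1)$, and put
\[
\rho(v)=\bigl(\E f_\XX(v)^2\bigr)^{1/2},\qquad
\chi^2=\E\int_0^1(f_\XX(v)-1)^2\,dv=\int_0^1\rho(v)^2\,dv-1 .
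\]
Otherwise put $\chi^2=\infty$. This is Pearson's mean square contingency of $\XX$ and $Y$. The classical $L^2$ criterion for absolute continuity, as used for instance in \cite{GH}, shows that it determines the slope of $\phi$ at zero.

\begin{theorem}\label{thm:slope}
We have $\lim_{\delta\downarrow0}\phi(\delta)/(2\delta)=1+\chi^2\in[1,\infty]$. Hence $\phi(t)=O(t)$ if and only if $\chi^2<\infty$, and $\phi(t)\sim2t$ if and only if $Y$ and $\XX$ are independent.
\end{theorem}

\begin{proof}
If $\chi^2<\infty$, then $V-V'$ has the density $s\mapsto\E\int f_\XX(v+s)f_\XX(v)\,dv$. It is continuous because translation is continuous in $L^2$, and its value at zero is $1+\chi^2$.

Conversely, suppose that $\phi(\delta_m)/\delta_m$ is bounded for some sequence $\delta_m\downarrow0$. The probability densities $f_{\xx,\delta}(y)=K_\xx([y,y+\delta])/\delta$ satisfy
\[
\int f_{\xx,\delta}^2=\delta^{-2}\iint(\delta-|u-v|)_+\,K_\xx(du)K_\xx(dv)\le Q_{K_\xx}(\delta)/\delta .
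\]
Fatou's lemma gives $\E\liminf_m\int f_{\XX,\delta_m}^2<\infty$. The measures $f_{\xx,\delta}(y)\,dy$ converge weakly to $K_\xx$. By weak compactness in $L^2$, almost every $K_\xx$ therefore has a density with $\int f_\xx^2\le\liminf_m\int f_{\xx,\delta_m}^2$. Thus $\chi^2<\infty$.
\end{proof}

The limit theorem for $\hat\phi$ will be proved under the following condition.
\begin{itemize}
\item[(D)] The densities $f_\xx$ exist, and either $\int_0^1\rho^2<\infty$ or $\sup_v v(1-v)\rho(v)^2<\infty$.
\end{itemize}
By Theorem~\ref{thm:slope}, the first alternative is the same as $\phi(t)=O(t)$. The second resembles the boundary growth conditions for empirical copulas in \cite{segers}. Neither involves continuity in $\xx$ or in $v$.

\subsection{Examples}

\begin{example}[Gaussian and Clayton copulas]
For a nonsingular Gaussian copula with multiple correlation $R$ between response and predictors, $1+\chi^2=1/(1-R^2)$, so (D) holds. The Clayton copula $C$ with parameter $\theta>0$ has the density
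\[
\frac{1+\theta}{v}\Bigl(\frac{C(u,v)}{u}\Bigr)^{1+\theta}\Bigl(\frac{C(u,v)}{v}\Bigr)^{\theta}\le\frac{1+\theta}{v}.
\]
Since $\E f_\XX(v)=1$, we get $\rho(v)^2\le(1+\theta)/v$, and (D) holds again.
\end{example}

\begin{example}[Fr\'echet and Jump copulas]
For a Fr\'echet copula, $\phi$ is a polynomial on $[0,1]$ \cite[Example 2.7]{limbach}. Thus Theorem~\ref{main}(iii) gives a Gaussian limit in spite of the singular component. For the Jump copula with parameter $1$ \cite[Example 2.10]{limbach}, $Z$ is uniform on $\{0,\frac12\}$. Here $\E\hat\phi(\frac12)\to\frac34$ although $\phi(\frac12)=1$, and $\sqrt n(\hat\kappa-\kappa_n)$ is not tight.
\end{example}

\section{Estimation}\label{sec:est}

\subsection{The nearest-neighbor empirical process}

Let $n\ge4$. Ties between distances are broken by i.i.d.\ uniform labels $U_j$ that are independent of the data. That is, the indices $j\ne i$ are ordered lexicographically by $(\|\XX_j-\XX_i\|,U_j)$, the $m$-th one is $N_m(i)$, and $N=N_1$. Write $W_i=(\XX_i,U_i,V_i)$, and let $\mathcal X$ be the $\sigma$-field generated by all $(\XX_i,U_i)$. Given $\mathcal X$, the $V_i$ are independent with laws $K_{\XX_i}$. The letter $C$ denotes constants that depend only on $d$.

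The following facts go back to Stone \cite{stone}; see also \cite{AC}.

\begin{lem}\label{lem:stone}
Let $m\le3$.
\begin{itemize}
\item[(a)] Almost surely, each index is among the first $m$ neighbors of at most $C$ indices.
\item[(b)] $\E b(\XX_{N_m(1)})\le C\,\E b(\XX)$ for every measurable $b\ge0$.
\item[(c)] If $b$ is a measurable map into a separable Banach space, then $b(\XX_{N_m(1)})-b(\XX_1)\to0$ in probability. For real $b\in L^2(\PP^\XX)$, the convergence holds in $L^2$.
\end{itemize}
\end{lem}

\begin{proof}
Cover $\R^d$ by finitely many cones with nonempty interior in which any two nonzero vectors make an angle less than $\pi/3$. If $y,z$ lie in one cone and $0<\|y\|\le\|z\|$, then $\|z-y\|<\|z\|$. The $\XX_i$ are almost surely distinct. So each cone with apex $\XX_j$ contains at most $m$ points that have $j$ among their first $m$ neighbors. This proves (a), and (b) follows by exchangeability. Since $\XX_{N_m(1)}\to\XX_1$ almost surely, Lusin's theorem and (b) give the first part of (c). The uniform integrability needed for the second part also follows from (b).
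\end{proof}

Define
\[
\hat\mu_n=\frac1n\sum_{i=1}^n\delta_{(V_i,V_{N(i)})},\quad
\mu_n=\E\hat\mu_n,\quad
\G_n=\sqrt n(\hat\mu_n-\mu_n),\quad
\nu_n=\frac13\sum_{m=1}^3\mathcal L(V_1,V_{N_m(1)}).
\]
Then $\phi_n(t)=\mu_n(A_t)$ and $\mu_n\le3\nu_n$. Lemma~\ref{lem:conc}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:stone}(b) give
\begin{equation}\label{strip}
\nu_n\{u-v\in I\}\le C\phi(\delta)\qquad\text{for every interval $I$ of length }\delta\in(0,1].
\end{equation}

\begin{lem}\label{lem:mom}
\begin{itemize}
\item[(a)] For every bounded measurable function $h$ of two observations,
\[
\Var\sum_{i=1}^nh(W_i,W_{N(i)})\le Cn\sum_{m=1}^2\E\,h(W_1,W_{N_m(1)})^2 .
\]
\item[(b)] For every Borel set $B\subset[0,1]^2$, we have $\E\,\G_n(B)^4\le C(\nu_n(B)+1/n)^2$.
\item[(c)] For every such $B$, every Borel function $\zeta:[0,1]^2\to\R$ and every $\lambda>0$,
\[
\PP\Bigl(\sup_{I}|\G_n(B\cap\{\zeta\in I\})|>\lambda\Bigr)\le C\lambda^{-4}(\nu_n(B)+1/n)^2,
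\]
where $I$ ranges over all intervals.
\end{itemize}
\end{lem}

For continuous $h$, apply Lemma~\ref{lem:stone}(c) to $\xx\mapsto\int h(\cdot,v)K_\xx(dv)\in C[0,1]$. This shows that $\mu_n\to\mu$ weakly. Lemma~\ref{lem:mom}(b) and the Borel--Cantelli lemma give $\hat\mu_n(B_n)-\mu_n(B_n)\to0$ almost surely for any deterministic Borel sets $B_n$. Taking rectangles with rational corners, we obtain $\hat\mu_n\to\mu$ weakly almost surely.

Ranks enter through the uniform empirical process $\alpha_n(u)=n^{-1/2}\sum_i(\one\{V_i\le u\}-u)$, because $R_i/n=V_i+n^{-1/2}\alpha_n(V_i)$. Write $\Delta a(u,v)=a(u\vee v)-a(u\wedge v)$. Then
\begin{equation}\label{ranks}
\bigl|\hat Z_i-Z_i-n^{-1/2}\Delta\alpha_n(V_i,V_{N(i)})\bigr|\le\frac1n,\qquad
|\hat Z_i-Z_i|\le e_n:=\frac{2\|\alpha_n\|_\infty}{\sqrt n}+\frac1n .
\end{equation}
Here $e_n\to0$ almost surely and $\E e_n\le Cn^{-1/2}$. Put $w(u)=(u(1-u))^{1/4}$. By the Chibisov--O'Reilly theorem \cite{SW}, $\alpha_n/w$ converges weakly in the supremum norm to a process with continuous paths. Hence, for every $\epsilon>0$, there are finitely many functions $a_j\in w\cdot C[0,1]$ such that
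\begin{equation}\label{net}
\liminf_{n\to\infty}\PP\bigl(|\alpha_n-a_j|\le\epsilon w\text{ on $[0,1]$ for some }j\bigr)\ge1-\epsilon .
\end{equation}

The graph affects the Gaussian limits only through its in-degrees $D_i=\#\{j:N(j)=i\}$ and its mutual pairs. We say that a sequence of sample sizes satisfies (G) if there are bounded functions $\mathfrak q,\mathfrak o\ge0$ such that, for all bounded measurable $b$,
\begin{equation}\tag{G}
\E\bigl[b(\XX_1)\one\{N(N(1))=1\}\bigr]\to\E[b(\XX)\mathfrak q(\XX)],\qquad
\E\bigl[b(\XX_1)(D_1-1)^2\bigr]\to\E[b(\XX)\mathfrak o(\XX)].
\end{equation}
Let $k$ be a bounded symmetric Borel function on $[0,1]^2$. Let $\ell$ be a bounded Borel function on $[0,1]$, which we also regard as a function of the first coordinate on $[0,1]^2$. Put
\begin{align*}
\bar k(\xx,u)&=\int k(u,v)K_\xx(dv), & \theta(\xx)&=\int\bar k(\xx,u)K_\xx(du),\\
k^{(1)}(\xx,u)&=\bar k(\xx,u)-\theta(\xx), & k^{(2)}(\xx,u,v)&=k(u,v)-\bar k(\xx,u)-\bar k(\xx,v)+\theta(\xx),
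\end{align*}
and $\psi=\bar k+k^{(1)}+\ell$. For a family $(k_t,\ell_t)$ of such pairs, define
\begin{equation}\label{cov}
\Gamma(s,t)=\Cov(\psi_s,\psi_t)+\E\bigl[\mathfrak o(\XX)\,k_s^{(1)}k_t^{(1)}\bigr]+\E\bigl[(1+\mathfrak q(\XX))\,k_s^{(2)}k_t^{(2)}\bigr],
\end{equation}
where the functions are evaluated at $(\XX,V)$ and $(\XX,V,V')$, respectively.

\begin{lem}\label{lem:graph}
Every sequence of sample sizes tending to infinity has a subsequence satisfying (G). If $\XX$ has a Lebesgue density, the full sequence satisfies (G) with constants $\mathfrak q_d,\mathfrak o_d$ that depend only on $d$.
\end{lem}

These are the constants of Devroye and Henze \cite{devroye,henze}, which also appear in \cite{SDH,GHL}.

\begin{lem}\label{lem:fidi}
Suppose that all $k_t$ are continuous, or that $k_t=\one_{A_t}$ and almost every $K_\xx$ is atomless. Along a sequence satisfying (G), the finite-dimensional distributions of $t\mapsto\G_n(k_t+\ell_t)$ converge to those of a centered Gaussian process with covariance $\Gamma$.
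\end{lem}

\subsection{Consistency and uniform bounds}

The first theorem rests on two symmetries at a jump. The ranking error is asymptotically Gaussian, and the displacement caused by passing to the nearest neighbor changes sign when the two conditional atoms exchange their roles.

\begin{theorem}\label{thm:mid}
For every $t\in(0,1]$, $\E\hat\phi(t)\to\frac12(\phi(t-)+\phi(t))$. For $t\in[0,1]$, we have $\hat\phi(t)\to\phi(t)$ if and only if $\PP(Z=t)=0$. Moreover, $\|\hat\phi-\phi\|_\infty\to0$ if and only if $\phi(0)=0$. Both equivalences hold for convergence in probability and for almost sure convergence.
\end{theorem}

\begin{proof}
Since $\hat\phi(1)=1=\phi(1-)$, it suffices to prove the first claim for $t\in(0,1)$. Let $\Phi$ be the standard normal distribution function and put
\[
\Psi_n(z)=\Phi\Bigl(\frac{\sqrt n\,(t-z)}{\sqrt{t(1-t)}}\Bigr).
\]

\emph{Step 1: ranks.} Condition on $W_1$, $N(1)$ and $W_{N(1)}$. Let $B$ be the set of values of an observation that would precede $W_{N(1)}$ as a neighbor of $\XX_1$, and let $\beta$ be its probability. Then $\E\beta=1/n$, because this is the probability that one additional observation comes first among $n$ exchangeable candidates. The other $n-2$ observations are conditionally i.i.d., with the law of an observation conditioned on $B^c$. Since $V$ is uniform, $|R_1-R_{N(1)}|-1$ is conditionally $\mathrm{Bin}(n-2,p)$ with $|p-Z_1|\le\beta$. Furthermore,
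\[
\sup_{p\in[0,1]}\bigl|\PP\bigl(1+\mathrm{Bin}(n-2,p)\le(n+1)t\bigr)-\Psi_n(p)\bigr|\to0 .
\]
To see this, take any sequence with $\sqrt n(t-p_n)\to y\in[-\infty,\infty]$. Use the central limit theorem if $y$ is finite and Chebyshev's inequality otherwise. As $\Psi_n$ has Lipschitz constant $O(\sqrt n)$, we conclude that
\[
\E\hat\phi(t)=\PP(\hat Z_1\le t)=\E\Psi_n(Z_1)+o(1).
\]

\emph{Step 2: pairing the atoms.} The atomic part of $K_\xx$ can be written as $\sum_jp_j(\xx)\delta_{g_j(\xx)}$ with measurable $p_j,g_j$, where the points $g_j(\xx)$ with $p_j(\xx)>0$ are distinct \cite[Chapter 1]{kallenberg}. With $p_j^+(\xx)=K_\xx(\{g_j(\xx)+t\})$, we have
\[
\PP(Z=t)=2\sum_j\E\bigl[p_j(\XX)p_j^+(\XX)\bigr].
\]
Abbreviate $\xx=\XX_1$ and $\xx'=\XX_{N(1)}$, and put
\[
y_j=g_j(\xx')-g_j(\xx),\qquad
\pi_j=\min\bigl\{p_j(\xx)p_j^+(\xx'),\,p_j^+(\xx)p_j(\xx')\bigr\}\one\{|y_j|<t\}.
\]
If $\pi_j>0$, the measure $K_\xx\otimes K_{\xx'}$ gives mass at least $\pi_j$ to each of the points
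\[
\bigl(g_j(\xx),\,g_j(\xx')+t\bigr)\qquad\text{and}\qquad\bigl(g_j(\xx)+t,\,g_j(\xx')\bigr).
\]
The first lies above the diagonal and has $|u-v|=t+y_j$. The second lies below it and has $|u-v|=t-y_j$. Different $j$ give different points. Consequently the law of $Z_1$ dominates the measure
\[
\sigma_n=\E\sum_j\pi_j(\delta_{t+y_j}+\delta_{t-y_j}),
\]
which is symmetric about $t$.

By Lemma~\ref{lem:stone}(c), $y_j\to0$ and $\pi_j\to p_j(\XX_1)p_j^+(\XX_1)$ in probability. For $J=[t-\epsilon,t+\epsilon]$, Fatou's lemma therefore gives $\liminf_n\sigma_n(J)\ge\PP(Z=t)$. Since $\Psi_n(t+y)+\Psi_n(t-y)=1$, both $\Psi_n$ and $1-\Psi_n$ have $\sigma_n$-integral $\sigma_n(J)/2$ over $J$. Also, $\Psi_n\to1$ uniformly to the left of $J$ and $\Psi_n\to0$ uniformly to its right. As $Z_1$ converges in distribution to $Z$,
\begin{align*}
\liminf_n\E\Psi_n(Z_1)&\ge\PP(Z<t-\epsilon)+\tfrac12\PP(Z=t),\\
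\liminf_n\E[1-\Psi_n(Z_1)]&\ge\PP(Z>t+\epsilon)+\tfrac12\PP(Z=t).
\end{align*}
Letting $\epsilon\downarrow0$ proves the first claim.

\emph{Step 3: the equivalences.} By \eqref{ranks} and $\hat\mu_n\to\mu$, the empirical law of the $\hat Z_i$ almost surely converges weakly to the law of $Z$. This gives strong consistency when $\PP(Z=t)=0$, as in \cite{limbach}. If $\phi(0)=0$, then $Z$ has no atoms by Lemma~\ref{lem:conc}, and P\'olya's theorem makes the convergence uniform. Conversely, convergence in probability of the bounded variable $\hat\phi(t)$ to $\phi(t)$ implies $\E\hat\phi(t)\to\phi(t)$. This forces $\PP(Z=t)=0$, by the first claim if $t>0$ and by $\hat\phi(0)=0$ if $t=0$.
\end{proof}

The next result holds for every sample size, with constants that do not depend on the law.

\begin{theorem}\label{thm:bound}
We have $\E\|\hat\phi-\phi_n\|_\infty\le C\phi(n^{-1/2})$ and $\E\|\hat\kappa-\kappa_n\|_\infty\le3\,\E\|\hat\phi-\phi_n\|_{L^1}\le Cn^{-1/2}$.
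\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mom}(c), $M_n=\sup_{t\in\R}|\G_n(A_t)|$ satisfies $\E M_n\le C$. By \eqref{ranks}, $\hat\mu_n(A_{t-e_n})\le\hat\phi(t)\le\hat\mu_n(A_{t+e_n})$. Cover $[t-e_n,t+e_n]$ by intervals of length $n^{-1/2}$ and apply \eqref{strip}. This yields
\[
\|\hat\phi-\phi_n\|_\infty\le n^{-1/2}M_n+C(1+\sqrt n\,e_n)\,\phi(n^{-1/2}).
\]
The first bound follows because $n^{-1/2}\le2\phi(n^{-1/2})$. Next,
\[
\int_0^1|\hat\phi(t)-\hat\mu_n(A_t)|\,dt\le\frac1n\sum_i|\hat Z_i-Z_i|\le e_n ,
\]
so $\|\hat\phi-\phi_n\|_{L^1}\le e_n+n^{-1/2}M_n$. Finally, $\hat\kappa(t)-\kappa_n(t)=3\int_0^t(\hat\phi-\phi_n)$.
\end{proof}

\subsection{The limit of $\hat\kappa$}

Integration makes $\hat\kappa$ consistent across the jumps of $\phi$, but the jumps reappear on the scale $n^{-1/2}$. In this subsection,
\[
k_t(u,v)=-3\min(|u-v|,t),\qquad
\ell_t(y)=-3\,\PP(V\wedge V'<y\le V\vee V',\ Z\le t).
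\]
The function $\ell_t$ accounts for the use of ranks. For $t=1$ it plays the role of the correction term in the H\'ajek representation of \cite{LH}.

\begin{theorem}\label{thm:kappa}
The sequence $\sqrt n(\hat\kappa-\kappa_n)$ is tight in $C[0,1]$ if and only if $\phi$ has no jump in $(0,1)$. In that case it converges, along every sequence satisfying (G), to the centered Gaussian process with covariance \eqref{cov}.
\end{theorem}

\begin{proof}
\emph{Step 1: linearization.} Let $T\subset[0,1]$ be compact with $\PP(Z=t)=0$ for all $t\in T\setminus\{0\}$. We claim that
\begin{equation}\label{linkappa}
\sup_{t\in T}\bigl|\sqrt n(\hat\kappa(t)-\kappa_n(t))-\G_n(k_t+\ell_t)\bigr|\to0\quad\text{in probability.}
\end{equation}
We use \eqref{ranks} and the inequality
\[
|\min(z+y,t)-\min(z,t)-y\one\{z\le t\}|\le|y|\,\one\{|z-t|\le|y|\}.
\]
They show that $\sqrt n(\hat\kappa(t)-\kappa_n(t))$ differs from $\G_nk_t-3\int_{A_t}\Delta\alpha_n\,d\hat\mu_n$ by at most
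\[
3n^{-1/2}+3\int|\Delta\alpha_n|\,\one\bigl\{\bigl||u-v|-t\bigr|\le e_n\bigr\}\,d\hat\mu_n .
\]
Fix $a\in C[0,1]$. The continuous function $\Delta a$ vanishes on the diagonal. So the measure $|\Delta a|\,d\mu$ does not charge $\{|u-v|=t\}$ for any $t\in T$, including $t=0$. Since $\hat\mu_n\to\mu$ weakly and $e_n\to0$, almost surely
\[
\int_{A_{t_n}}\Delta a\,d(\hat\mu_n-\mu)\to0,\qquad
\int|\Delta a|\,\one\bigl\{\bigl||u-v|-t_n\bigr|\le e_n\bigr\}\,d\hat\mu_n\to0
\]
for all convergent sequences $(t_n)$ in $T$, and hence uniformly on $T$. Changing $a$ by at most $\epsilon$ changes these integrals by at most $4\epsilon$. By \eqref{net}, both limits therefore hold uniformly, in probability, with $\alpha_n$ in place of $a$. Fubini's theorem gives $-3\int_{A_t}\Delta\alpha_n\,d\mu=\G_n\ell_t$, and \eqref{linkappa} follows.

\emph{Step 2: sufficiency.} If there is no jump in $(0,1)$, we may take $T=[0,1]$, since $\PP(Z=1)=0$. Lemma~\ref{lem:mom}(a) gives $\E(\G_nk_t-\G_nk_s)^2\le C|t-s|^2$, so $t\mapsto\G_nk_t$ is tight by Kolmogorov's criterion. On the event in \eqref{net}, $t\mapsto\G_n\ell_t$ is within $6\epsilon$ of one of the finitely many continuous functions $t\mapsto-3\int_{A_t}\Delta a_j\,d\mu$. It is thus asymptotically equicontinuous. This proves tightness, and Lemma~\ref{lem:fidi} identifies the limit.

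\emph{Step 3: necessity.} Let $\PP(Z=t_0)>0$ with $t_0\in(0,1)$, and pass to a subsequence satisfying (G). Take continuity points $s<t_0<t$ of $\phi$. By \eqref{linkappa} with $T=\{s,t\}$ and Lemma~\ref{lem:fidi}, the increment of $\sqrt n(\hat\kappa-\kappa_n)$ over $[s,t]$ is asymptotically normal, with variance at least $\Var(\psi_t-\psi_s)$. As $s\uparrow t_0$ and $t\downarrow t_0$, we have $k_t-k_s\to0$ uniformly. Hence $\psi_t-\psi_s$ converges boundedly to $\ell^*(V)$, where
\[
\ell^*(y)=-3\,\PP(V\wedge V'<y\le V\vee V',\ Z=t_0).
\]
Now $|\ell^*(y)|\le6y$, while $\int_0^1\ell^*=-3t_0\PP(Z=t_0)\ne0$. Therefore $\Var\,\ell^*(V)>0$. The limiting variances of increments over arbitrarily short intervals are thus bounded away from zero, which excludes tightness.
\end{proof}

\subsection{The limit of $\hat\phi$}

Assume (D). After changing $f_\xx(v)$ on a null set of values $v$, we may assume that $\rho$ is finite everywhere. The Markov product $\mu$ has the density $c(u,v)=\E[f_\XX(u)f_\XX(v)]\le\rho(u)\rho(v)$. In this subsection,
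\[
k_t=\one_{A_t},\qquad \ell_t(y)=-2\int_{y-t}^yc(v+t,v)\,dv .
\]
Each $\ell_t$ is bounded: $\ell_0=0$, and (D) gives $\int\rho(v+t)\rho(v)\,dv<\infty$ for $t>0$.

As usual for empirical processes with estimated arguments \cite{VW}, we split the effect of the ranks into a random oscillation and a drift. The product form of $c$ takes the place of the smoothness that is normally needed to compute the drift.

\begin{theorem}\label{thm:phi}
Under (D), $\sqrt n(\hat\phi-\phi_n)$ is asymptotically tight in $\ell^\infty[0,1]$. Along every sequence satisfying (G), it converges weakly to a centered Gaussian process with continuous paths and covariance \eqref{cov}.
\end{theorem}

\begin{proof}
\emph{Step 1: consequences of (D).} For $\delta<1/2$, the uniform margins and $c(u,v)\le(\rho(u)^2+\rho(v)^2)/2$ give
\begin{equation}\label{philog}
\phi(\delta)\le4\delta+2\delta\int_\delta^{1-\delta}\rho^2=O(\delta\log(1/\delta)).
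\end{equation}
Put $\omega(u,v)=w(u)+w(v)$. There is an integrable $H\ge0$, vanishing outside $(0,1)$, such that
\begin{equation}\label{env}
\omega(u,v)^{1/2}\rho(u)\rho(v)\le H(u)+H(v).
\end{equation}
Under the first alternative in (D), take $H=\rho^2$. Under the second, take a multiple of $(v(1-v))^{-7/8}$.

The measure $\mu_n$ has the density $c_n(u,v)=\E[f_{\XX_1}(u)f_{\XX_{N(1)}}(v)]$, and $c_n(u,v)\le C\rho(u)\rho(v)$ by Lemma~\ref{lem:stone}(b). We claim that, whenever $s_n\to s$,
\begin{equation}\label{meas}
c(v+s_n,v)\to c(v+s,v)\quad\text{and}\quad c_n(v+s_n,v)\to c(v+s,v)
\end{equation}
in Lebesgue measure on $(0,1)$. The map $v\mapsto f_\cdot(v)\in L^2(\PP^\XX)$ is measurable, so by Lusin's theorem its translates converge in measure. This proves the first limit. For the second, note that
\[
|c_n-c|(v+s_n,v)\le\rho(v+s_n)\,\|f_{\XX_{N(1)}}(v)-f_{\XX_1}(v)\|_2 .
\]
The first factor is bounded in measure, and the second tends to zero for every $v$ by Lemma~\ref{lem:stone}(c).

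\emph{Step 2: oscillations.} Let $h$ be continuous on $[0,1]^2$ with $|h|\le M\omega$ for some $M$, and extend it continuously to $\R^2$. Put
\[
B_s^h=\{(u,v)\in[0,1]^2:u-v+n^{-1/2}h(u,v)\le s\},\qquad s\in[-2,2].
\]
For small $\delta$, choose $O(1/\delta)$ intervals $J$ of length $3\delta$ such that each $[s-\delta,s+\delta]$ lies in one of them. By Lemma~\ref{lem:mom}(c) and \eqref{strip}, any Borel functions $\zeta_n$ satisfy
\[
\limsup_n\PP\Bigl(\max_J\sup_I|\G_n\{u-v\in J,\ \zeta_n\in I\}|>\lambda\Bigr)\le C\lambda^{-4}\phi(3\delta)^2/\delta .
\]
By \eqref{philog}, the right side vanishes as $\delta\downarrow0$. The choice $\zeta_n=u-v$ shows that $t\mapsto\G_n(A_t)$ is asymptotically equicontinuous. For large $n$, the sets $B_s^h$ and $B_s^0$ agree outside $\{|u-v-s|\le\delta\}$. Using also $\zeta_n=u-v+n^{-1/2}h$, we obtain
\begin{equation}\label{osc}
\sup_s|\G_n(B_s^h)-\G_n(B_s^0)|\to0\quad\text{in probability.}
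\end{equation}

\emph{Step 3: drift.} Define
\[
\mathcal Th(s)=\int_0^1h(v+s,v)\,c(v+s,v)\,dv .
\]
Translates of $H$ are uniformly integrable. So $\mathcal Th$ is finite and continuous by \eqref{env}, \eqref{meas} and Vitali's theorem. Let $s_n\to s$. The substitution $u=v+s_n+y/\sqrt n$ gives
\[
\sqrt n\bigl(\mu_n(B_{s_n}^h)-\mu_n(B_{s_n}^0)\bigr)
=\int_{-2M}^{2M}\int_0^1\bigl(\one\{y\le-h(u,v)\}-\one\{y\le0\}\bigr)c_n(u,v)\,dv\,dy .
\]
The integrand vanishes unless $|y|\le M\omega(u,v)$. By \eqref{env}, its absolute value is therefore at most
\[
C\,(M/|y|)^{1/2}\,(H(u)+H(v)).
\]
For all but countably many $y$, the set $\{v\in(0,1):h(v+s,v)=-y\}$ is null. For these $y\neq0$, the inner integral converges by \eqref{meas} and Vitali's theorem. Dominated convergence in $y$ and Fubini's theorem show that the double integral tends to $-\mathcal Th(s)$. Since $s_n\to s$ was arbitrary, the convergence is uniform in $s$. Together with \eqref{osc}, this gives
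\begin{equation}\label{drift}
\sup_s\bigl|\sqrt n\bigl(\hat\mu_n(B_s^h)-\hat\mu_n(B_s^0)\bigr)+\mathcal Th(s)\bigr|\to0\quad\text{in probability.}
\end{equation}
The same argument proves \eqref{drift} when the sets are defined by strict inequalities.

\emph{Step 4: inserting the ranks.} Let $h_n(u,v)=\alpha_n(u)-\alpha_n(v)$, so that
\[
(R_i-R_{N(i)})/n=V_i-V_{N(i)}+n^{-1/2}h_n(V_i,V_{N(i)}).
\]
On the event in \eqref{net}, $h_n$ lies between $h_j^-$ and $h_j^+$ for some $j$, where $h_j^\pm(u,v)=a_j(u)-a_j(v)\pm\epsilon\omega(u,v)$. These finitely many functions satisfy \eqref{drift}. The sets $B_s^h$ decrease in $h$, and $|\mathcal Th_n-\mathcal Th_j^\pm|\le2\epsilon\|\mathcal T\omega\|_\infty$ on this event. It follows that both versions of \eqref{drift} hold for $h=h_n$, and that $\mathcal Th_n$ is asymptotically equicontinuous.

Since $h_n$ is antisymmetric and $c$ is symmetric, $\mathcal Th_n(-t)=-\mathcal Th_n(t)$. By Fubini's theorem, $-2\mathcal Th_n(t)=\G_n\ell_t$. Let $\tilde\phi(t)=n^{-1}\#\{i:|R_i-R_{N(i)}|\le nt\}$. Subtracting the strict version of \eqref{drift} at $-t$ from the non-strict version at $t$ yields
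\[
\sqrt n(\tilde\phi(t)-\phi_n(t))=\G_n(k_t+\ell_t)+o_\PP(1)\quad\text{uniformly in }t\in[0,2],
\]
and the right side is asymptotically equicontinuous.

Finally, $\hat\phi(t)=\tilde\phi(t+t/n)$. By \eqref{strip} and \eqref{philog}, $\phi_n(t+t/n)-\phi_n(t)\le C\phi(1/n)=o(n^{-1/2})$ for $t\in[0,1]$. The expansion therefore holds for $\hat\phi$ on $[0,1]$, and Lemma~\ref{lem:fidi} completes the proof.
\end{proof}

\begin{remark}[Centering]\label{rem:bias}
Conditioning on $\mathcal X$ and $V_1$ gives
\[
\tfrac13\|\kappa_n-\kappa\|_\infty\le\|\phi_n-\phi\|_\infty\le2\,\E\sup_v\bigl|K_{\XX_{N(1)}}([0,v])-K_{\XX_1}([0,v])\bigr| .
\]
Under independence the right side is zero in every dimension. Suppose next that $d=1$, $\E X^2<\infty$, and $K_x([0,v])$ is Lipschitz in $x$ uniformly in $v$, as for a nonsingular bivariate normal law. The nearest-neighbor distances sum to at most twice the sample range, whose mean is $o(\sqrt n)$. The right side is then $o(n^{-1/2})$. In both cases, Theorems~\ref{thm:kappa} and~\ref{thm:phi} hold with centering at $\kappa$ and $\phi$. We make no such claim for general laws.
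\end{remark}

\subsection{The boundary $t=0$}

Let $\mathcal P_d$ be the class of laws for which there are Lipschitz functions $g_1,g_2,\ldots:\R^d\to\R$ such that, for almost every $\xx$, all atoms of $K_\xx$ belong to $\{g_1(\xx),g_2(\xx),\ldots\}$. The masses of the atoms and the continuous part of $K_\xx$ are unrestricted.

\begin{proposition}\label{prop:bn}
For a deterministic sequence $(b_n)$ in $[0,1]$, the following are equivalent:
\begin{itemize}
\item[(i)] $b_n\to0$ and $n^{1/d}b_n\to\infty$.
\item[(ii)] $\hat\phi(b_n)\to\phi(0)$ almost surely for every law in $\mathcal P_d$.
\item[(iii)] $\hat\phi(b_n)\to\phi(0)$ in probability for every law in $\mathcal P_d$.
\end{itemize}
\end{proposition}

\begin{proof}
Assume (i). Comparing $b_n$ with small continuity points of $\phi$ gives $\limsup_n\hat\phi(b_n)\le\phi(0)$ almost surely. For the lower bound, choose $r_n=o(b_n)$ with $n^{1/d}r_n\to\infty$. A cube of side $L$ contains at most $\lceil L\sqrt d/r\rceil^d$ sample points whose nearest-neighbor distance exceeds $r$. Hence $n^{1/d}\|\XX_1-\XX_{N(1)}\|$ is bounded in probability.

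Let $p_j(\xx)=K_\xx(\{g_j(\xx)\}\setminus\{g_1(\xx),\ldots,g_{j-1}(\xx)\})$. Then $\phi(0)=\sum_j\E p_j(\XX)^2$ and
\[
\phi_n(r_n)\ge\sum_j\E\Bigl[p_j(\XX_1)p_j(\XX_{N(1)})\one\{|g_j(\XX_1)-g_j(\XX_{N(1)})|\le r_n\}\Bigr].
\]
Each indicator tends to one in probability. By Lemma~\ref{lem:stone}(c) and Fatou's lemma, $\liminf_n\phi_n(r_n)\ge\phi(0)$. Therefore $\liminf_n\hat\mu_n(A_{r_n})\ge\phi(0)$ almost surely.

It remains to show that only $o(n)$ indices satisfy both $Z_i\le r_n$ and $\hat Z_i>b_n$. Let $n_j$ be the number of $V_i$ in $[jr_n,(j+2)r_n)$. For each such index, $V_i$ and $V_{N(i)}$ lie in a common interval with $n_j>nb_n$. The number of these indices is thus at most $2L_n$, where $L_n=\sum_j(n_j-nb_n/2)_+$. From $(x-a)_+\le x^2/(4a)$ we get
\[
\frac{\E L_n}{n}\le\frac{\sum_j\E n_j^2}{2n^2b_n}\le\frac{1+2nr_n}{nb_n}\to0 .
\]
Changing one $V_i$ changes $L_n$ by at most $2$. The bounded differences inequality \cite{BLM} and the Borel--Cantelli lemma give $L_n/n\to0$ almost surely. This proves (ii), and (ii) implies (iii).

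Assume (iii). The case of independence shows that $b_n\to0$. Suppose that $n^{1/d}b_n\le M$ along a subsequence, with $M>0$. Let $\XX$ be uniform on $[0,1]^d$. According to an independent fair coin, let $Y$ be either the first coordinate of $\XX$ or an independent uniform variable. This law belongs to $\mathcal P_d$.

Put $\delta_n=4Mn^{-1/d}$, and let $E_n$ be the following event: $\XX_1\in[\frac14,\frac34]^d$; the ball of radius $3\delta_n$ about $\XX_1$ contains exactly one other sample point; that point is within $\delta_n$ of $\XX_1+(2\delta_n,0,\ldots,0)$; and both responses equal the first coordinates of their predictors. The Poisson approximation gives $\PP(E_n)\to p>0$. On $E_n$ we have $\delta_n\le Z_1\le3\delta_n$.

Given the predictors and these two responses, the number of independently drawn responses between $V_1$ and $V_{N(1)}$ is $\mathrm{Bin}(n-2,Z_1/2)$. A binomial variable is at least the integer part of its mean with probability at least $\frac12$. So, for large $n$ in the subsequence, with conditional probability at least $\frac12$,
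\[
|R_1-R_{N(1)}|>(n-2)\delta_n/2\ge(n+1)b_n .
\]
On the other hand, $\hat Z_1\le3\delta_n+e_n\to0$ on $E_n$. Along the subsequence we obtain $\limsup_n\E\hat\phi(b_n)\le\phi(t)-p/2$ for every continuity point $t>0$. Letting $t\downarrow0$ contradicts (iii).
\end{proof}

For $d=1$, the counterexample is the Fr\'echet copula with equal comonotone and independent parts. The choice $b_n=n^{-1/d}\log n$, truncated at one, is consistent throughout $\mathcal P_d$.

\section{Examples of the limit laws}\label{sec:ex}

\begin{example}[Independence]
Let $Y$ be independent of $\XX$, and let $\XX$ have a density. For $\hat\phi$ we find $\bar k_t(u)=\min(u,t)+\min(1-u,t)$ and $\ell_t=2t-2\bar k_t$, so $\psi_t$ is constant. Put $\phi^\perp(t)=2t-t^2$ and $m(s,t)=\int_0^1\bar k_s\bar k_t-\phi^\perp(s)\phi^\perp(t)$. Then $\sqrt n(\hat\phi-\phi^\perp)$ converges to a Gaussian process with covariance
\[
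(1+\mathfrak q_d)\bigl(\phi^\perp(s\wedge t)-\phi^\perp(s)\phi^\perp(t)-2m(s,t)\bigr)+\mathfrak o_d\,m(s,t).
\]
The limit depends only on $d$. It therefore provides asymptotic simultaneous acceptance bands for a plot of $\hat\phi$ against $\phi^\perp$.
\end{example}

The last example establishes the sharpness claims. Together with Theorems~\ref{thm:slope} and~\ref{thm:mid}--\ref{thm:phi} and Lemma~\ref{lem:graph}, it completes the proof of Theorem~\ref{main}.

\begin{example}[Slower rates]\label{ex:sharp}
Fix $\gamma\in(0,1]$. Let $X$ be uniform on $[0,1]$, let $\Theta$ have the density $\frac\gamma2x^{\gamma/2-1}$ on $(0,1)$, and let $\iota$ be uniform on $\{0,1\}$, all independent. Put
\[
Y=X+\Xi\bmod1,\qquad \Xi=\Theta/4+\iota/2 .
\]
Then $V=Y$, and the copula is absolutely continuous. Write $y^{\langle\gamma\rangle}=\operatorname{sgn}(y)|y|^\gamma$, and let $\mathbb B$ be a Brownian bridge. We show that $\phi(t)\asymp t^\gamma$ if $\gamma<1$, that $\phi(t)\asymp t\log(1/t)$ if $\gamma=1$, and that
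\begin{equation}\label{nongauss}
\frac{\hat\phi(\frac12)-\phi_n(\frac12)}{\phi(n^{-1/2})}\ \xrightarrow{\ d\ }\ -\int_0^{1/2}\bigl(\mathbb B(l+\tfrac12)-\mathbb B(l)\bigr)^{\langle\gamma\rangle}\,dl .
\end{equation}

Let primes denote independent copies. The density of $\Theta-\Theta'$ at $z\in(0,1)$ is
\[
\frac{\gamma^2}{4}z^{\gamma-1}\int_0^{1/z-1}(y(1+y))^{\gamma/2-1}\,dy .
\]
Hence $Q(\delta):=\frac12\PP(|\Theta-\Theta'|\le4\delta)$ is asymptotic to a positive multiple of $\delta^\gamma$ if $\gamma<1$, and of $\delta\log(1/\delta)$ if $\gamma=1$. For $\delta<\frac14$, the variable $S=\Xi'-\Xi\bmod1$ is within circular distance $\delta$ of $0$ with probability $Q(\delta)$, and the same holds for the point $\frac12$. Since $V$ is independent of $S$, we have $(1-\delta)Q(\delta)\le\phi(\delta)\le Q(\delta)$.

Computing nearest neighbors on the circle $\R/\mathbb Z$ changes $N(i)$ for at most two indices. So $\mu_n$ is within $2/n$, in total variation, of the law of $(V,V+S_n\bmod1)$, where $S_n=S+\tau_n\bmod1$. Here $V,S,\tau_n$ are independent, $\tau_n$ is symmetric, and $\PP(|\tau_n|>y)=(1-2y)^{n-1}$ for $0\le y\le\frac12$. The variable $S_n$ is symmetric about $\frac12$, and $\PP(|\tau_n|>n^{-3/4})$ decays faster than any power of $n$. Thus, locally uniformly in $y$,
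\[
\PP\bigl(S_n\le\tfrac12+y/\sqrt n\bigr)-\tfrac12=\bigl(\tfrac12y^{\langle\gamma\rangle}+o(1)\bigr)\phi(n^{-1/2}).
\]
Under the law of $(V,V+S_n\bmod1)$, the pair $(u\wedge v,|u-v|)$ has the distribution $2\cdot\one\{l+z<1\}\,dl\,\PP(S_n\in dz)$ on $(0,1)^2$. For $a\in C[0,1]$ and $\eta\in\R$, it follows that
\[
\frac{\mu_n\{|u-v|+n^{-1/2}(\Delta a+\eta)\le\frac12\}-\phi_n(\frac12)}{\phi(n^{-1/2})}
\to-\int_0^{1/2}\bigl(a(l+\tfrac12)-a(l)+\eta\bigr)^{\langle\gamma\rangle}dl .
\]
By Lemma~\ref{lem:mom}, replacing $\mu_n$ by $\hat\mu_n$ changes the numerator by $O_\PP(n^{-1/2})=o_\PP(\phi(n^{-1/2}))$. On the event in \eqref{net}, and for large $n$, \eqref{ranks} places $\hat\phi(\frac12)$ between the $\hat\mu_n$-measures of the sets with $a=a_j$ and $\eta=\pm3\epsilon$. The function $y\mapsto y^{\langle\gamma\rangle}$ is uniformly continuous. Letting $\epsilon\downarrow0$ and applying Donsker's theorem proves \eqref{nongauss}.

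The limit in \eqref{nongauss} is nondegenerate. Indeed, it is a continuous odd functional of $\mathbb B$ that does not vanish at the path $\sin(2\pi u)$, which lies in the support of $\mathbb B$. Hence $\E\|\hat\phi-\phi_n\|_\infty$ has exactly the order $\phi(n^{-1/2})$. Moreover, no deterministic centering makes $\sqrt n\,\hat\phi(\frac12)$ tight, even for $\gamma=1$.
\end{example}

\section*{Conclusion}

The shape of $\phi$ governs the behavior of both estimators. Its jumps are exactly the points at which $\hat\phi$ is inconsistent, and its jumps in $(0,1)$ are the only obstruction to tightness of $\sqrt n(\hat\kappa-\kappa_n)$. Its growth at zero gives an attainable bound on the uniform fluctuations of $\hat\phi$. Linear growth, which is equivalent to finite mean square contingency, gives a Gaussian limit process. Condition (D) is sufficient for this limit, and we do not claim that it is necessary. Centering at $\phi$ and $\kappa$ for dependent data in higher dimensions requires a separate treatment of the bias, for which the methods of \cite{DH} may be useful.

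\appendix
\section{Proofs of the auxiliary lemmas}

\subsection*{Proof of Lemma~\ref{lem:mom}}

(a) Put $S_m(h)=\sum_ih(W_i,W_{N_m(i)})$. For $m\in\{1,2\}$, let $\nabla_j$ be $S_m(h)$ minus the same statistic computed without observation $j$. Then
\[
\nabla_j=h(W_j,W_{N_m(j)})+\sum_{i:\,j\in\{N_1(i),\ldots,N_m(i)\}}\bigl(h(W_i,W_{N_m(i)})-h(W_i,W_{N_{m+1}(i)})\bigr).
\]
By Lemma~\ref{lem:stone}(a), the sum has at most $C$ terms, and each $i$ occurs for exactly $m$ values of $j$. Therefore
\begin{equation}\label{sq}
\sum_j\nabla_j^2\le C\bigl(S_m(h^2)+S_{m+1}(h^2)\bigr).
\end{equation}
The Efron--Stein inequality \cite{BLM} gives $\Var S_m(h)\le\sum_j\E\nabla_j^2$. Hence
\begin{equation}\label{es}
\Var S_m(h)\le C\,\E\bigl(S_m(h^2)+S_{m+1}(h^2)\bigr),\qquad m=1,2 .
\end{equation}
The case $m=1$ is (a).

(b) Let $h(W_i,W_j)=\one_B(V_i,V_j)$, write $S_m=S_m(h)$ and $p=\nu_n(B)$, and take $m=1$ in the definition of $\nabla_j$. With $\mathcal F_j=\sigma(W_1,\ldots,W_j)$, the martingale differences of $S_1$ are $\E[\nabla_j\mid\mathcal F_j]-\E[\nabla_j\mid\mathcal F_{j-1}]$. The inequalities of Burkholder \cite{burkholder} and Jensen give
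\[
\E(S_1-\E S_1)^4\le C\,\E\Bigl(\sum_j\E[\nabla_j^2\mid\mathcal F_j]+\sum_j\E[\nabla_j^2\mid\mathcal F_{j-1}]\Bigr)^2 .
\]
The dual form of Doob's inequality states that $\|\sum_j\E[a_j\mid\mathcal F_j]\|_2\le2\|\sum_ja_j\|_2$ for any filtration and any nonnegative random variables $a_j$. Combining it with \eqref{sq}, and then applying \eqref{es} to $S_1$ and $S_2$, we obtain
\[
\E(S_1-\E S_1)^4\le C\,\E(S_1+S_2)^2\le C(n^2p^2+np).
\]
Division by $n^2$ proves (b).

(c) Cut $\R$ at the quantiles of levels $j/n<p$, $j\ge1$, of the measure $\nu_n(B\cap\{\zeta\in\cdot\})$. This gives at most $2np+1$ consecutive sets $I_l$. Each is either a single point or an open interval of measure at most $1/n$. Put $B_l=B\cap\{\zeta\in I_l\}$ and $u_l=\nu_n(B_l)+1/n$, so that $\sum_lu_l\le3p+1/n$. By (b), the partial sums $P_j=\sum_{l\le j}\G_n(B_l)$ satisfy
\[
\E(P_j-P_i)^4\le C\Bigl(\sum_{i<l\le j}u_l\Bigr)^2,\qquad i<j.
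\]
By \cite[Theorem 10.2]{billingsley}, a bound of this form implies
\[
\PP\Bigl(\max_j|P_j|\ge\lambda\Bigr)\le C\lambda^{-4}\Bigl(\sum_lu_l\Bigr)^2 .
\]
Each open cell satisfies $\mu_n(B_l)\le3/n$. Monotonicity therefore gives $|\G_n(B\cap\{\zeta\in I\})|\le\max_j|P_j|+3/\sqrt n$ for half-lines $I$, and twice this bound for all intervals. This proves (c) for $\lambda\ge12/\sqrt n$. For smaller $\lambda$, the claimed bound exceeds one if $C$ is large enough. \qed

\subsection*{Proof of Lemma~\ref{lem:graph}}

The conditional expectations of $\one\{N(N(1))=1\}$ and $(D_1-1)^2$ given $\XX_1$ are uniformly bounded. The first claim follows from weak compactness in $L^2(\PP^\XX)$.

The second claim is an instance of the stabilization argument of \cite{PY}. Let $\xx$ be a Lebesgue point of the density $p$ of $\XX$, with $p(\xx)>0$. Given $\XX_1=\xx$, the points $(np(\xx))^{1/d}(\XX_j-\xx)$, $j\ge2$, converge in total variation on every ball to a Poisson process of unit intensity. Suppose that each cone from the proof of Lemma~\ref{lem:stone} contains such a point within distance $R$ of the origin. Then only points within distance $R$ can have the origin as their nearest neighbor. So $D_1$ and $\one\{N(N(1))=1\}$ are determined by the points within distance $2R$. For the Poisson process, this situation has probability tending to one as $R\to\infty$. Both conditional expectations therefore converge to their Poisson values, which depend only on $d$. Bounded convergence gives (G). \qed

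\subsection*{Proof of Lemma~\ref{lem:fidi}}

By the Cram\'er--Wold device, it suffices to treat one linear combination $(k,\ell)$ of the pairs $(k_t,\ell_t)$. Under either hypothesis, $\bar k(\xx,\cdot)$ and $\overline{k^2}(\xx,\cdot)$ are continuous for almost every $\xx$. They define measurable maps into $C[0,1]$, to which Lemma~\ref{lem:stone}(c) applies.

Put $\theta(\xx,\xx')=\int k\,d(K_\xx\otimes K_{\xx'})$ and
\[
\eta_{ij}=k(V_i,V_j)-\bar k(\XX_j,V_i)-\bar k(\XX_i,V_j)+\theta(\XX_i,\XX_j).
\]
Then $\eta_{ij}=\eta_{ji}$ and $\E[\eta_{ij}\mid\mathcal X,V_i]=0$. Moreover,
\[
k(V_i,V_j)=\bar k(\XX_i,V_i)+k^{(1)}(\XX_j,V_j)+\eta_{ij}+r(W_i,W_j),
\]
where $|r(W_i,W_j)|\le3\|\bar k(\XX_i,\cdot)-\bar k(\XX_j,\cdot)\|_\infty$. Lemmas~\ref{lem:mom}(a) and~\ref{lem:stone}(c) give $\Var\sum_ir(W_i,W_{N(i)})=o(n)$. Summing over the edges $j=N(i)$, we obtain
\[
\G_n(k+\ell)=\frac1{\sqrt n}\sum_i\bigl(\bar\psi(\XX_i)-\E\psi\bigr)+\frac1{\sqrt n}\sum_i\zeta_i+o_\PP(1),
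\]
where $\bar\psi(\xx)=\int\psi(\xx,v)K_\xx(dv)$ and
\[
\zeta_i=\psi(\XX_i,V_i)-\bar\psi(\XX_i)+(D_i-1)k^{(1)}(\XX_i,V_i)+\eta_{iN(i)} .
\]

Given $\mathcal X$, the $\zeta_i$ are centered. The $\eta_{ij}$ belonging to different unordered pairs are uncorrelated with each other and with every function of a single $V_l$. A mutual pair occurs twice in the sum. The conditional variance of $n^{-1/2}\sum_i\zeta_i$ is therefore
\begin{align*}
s_n^2=\frac1n\sum_i\Bigl\{&\Var(\psi\mid\XX_i)+2(D_i-1)\Cov(\psi,k^{(1)}\mid\XX_i)+(D_i-1)^2\,\Var(k^{(1)}\mid\XX_i)\\
&+\bigl(1+\one\{N(N(i))=i\}\bigr)\E[\eta_{iN(i)}^2\mid\mathcal X]\Bigr\},
\end{align*}
with $\psi$ and $k^{(1)}$ evaluated at $(\XX_i,V_i)$. For $\xx=\XX_i$ and $\xx'=\XX_{N(i)}$,
\[
\E[\eta_{iN(i)}^2\mid\mathcal X]=\int\bigl(\overline{k^2}(\xx',u)-\bar k(\xx',u)^2\bigr)K_\xx(du)-\int\bar k(\xx,v)^2K_{\xx'}(dv)+\theta(\xx,\xx')^2 .
\]
Apply Lemma~\ref{lem:stone}(c) to the two maps above and to $\xx\mapsto\int\bar k(\xx,v)^2K_\xx(dv)$. It shows that $\xx'$ may be replaced by $\xx$ at a cost that vanishes in $L^1$. The resulting expression is $\int k^{(2)}(\xx,\cdot,\cdot)^2\,d(K_\xx\otimes K_\xx)$.

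After this replacement, each summand of $s_n^2$ is a bounded function of $\XX_i$, $D_i$ and $\one\{N(N(i))=i\}$. Deleting an observation changes at most $C$ edges, and hence at most $C$ summands. By the Efron--Stein inequality, the average has variance $O(1/n)$. Its mean converges by (G) and by
\[
\E[(D_1-1)b(\XX_1)]=\E b(\XX_{N(1)})-\E b(\XX_1)\to0\qquad\text{for bounded measurable }b .
\]
Thus, in probability,
\[
s_n^2\to s^2=\E\Var(\psi\mid\XX)+\E\bigl[\mathfrak o(\XX)(k^{(1)})^2\bigr]+\E\bigl[(1+\mathfrak q(\XX))(k^{(2)})^2\bigr].
\]

Given $\mathcal X$, the bounded variable $\zeta_i$ depends only on $V_i$ and $V_{N(i)}$. The $\zeta_i$ thus have a dependency graph of degree at most $C$. For a sum of $n$ uniformly bounded variables with such a graph, each cumulant is $O(n)$, with a constant depending only on its order, the bound and the degree \cite{janson}. The conditional cumulants of $n^{-1/2}\sum_i\zeta_i$ of order at least three therefore tend to zero. Its conditional characteristic function converges in probability to that of $\mathcal N(0,s^2)$, also when $s=0$.

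The remaining sum $n^{-1/2}\sum_i(\bar\psi(\XX_i)-\E\psi)$ is $\mathcal X$-measurable and converges to $\mathcal N(0,\Var\bar\psi(\XX))$. Hence $\G_n(k+\ell)$ is asymptotically normal with variance $s^2+\Var\bar\psi(\XX)$, which is the value given by \eqref{cov}. \qed

\end{document}
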